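# A Short Regret Analysis for Contextual Apple Tasting with Log-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

LogCB-AT reduces contextual apple tasting to online regression under the log-loss. Its authors bound its regret by $O(\sqrt{T\,\mathrm{Reg}_{\mathrm{KL}}(T)})$ with high probability, using six lemmas and a three-way partition of the rounds. We prove this theorem in under a page, for the same algorithm, assumptions and realized regret, with smaller constants. An identity satisfied by the sampling rule treats all rounds alike. The prediction error then cancels inside one exponential moment, so its cumulative value never has to be bounded. The only outside tools are Hoeffding's lemma and the Cauchy–Schwarz and Markov inequalities.

## 1 Introduction

In many sequential decision problems, only some actions produce feedback. Apple tasting [Helmbold et al., 2000] is the basic example: the learner accepts or rejects each item, and sees its label only after accepting. For instance, a system that routes queries between two language models learns whether the larger one disagrees with the smaller only by paying to call it.

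The paper *Efficient Algorithms for Contextual Apple Tasting with Log-Loss*, cited below as [AT], studies this problem with contexts. We take its main theorem to be Theorem 3, the regret bound for LogCB-AT, which covers every function class with a log-loss oracle. Its Theorems 1 and 2 concern a separate algorithm for logistic models, and we do not reprove them.

The analysis in [AT] faces two obstacles, and we remove each with a short calculation.

**One-sided feedback.** Rejecting can incur regret while teaching the oracle nothing. For this reason [AT] splits the rounds according to the greedy and the optimal action. We write the sampling rule as one signed equation and complete a square, with no cases.

**High-probability control.** The oracle controls realized log-loss, whereas the regret depends on prediction error. [AT] bounds the cumulative error and the fluctuations of the regret separately. We multiply the exponentiated regret by a power of the oracle's likelihood ratio, and the error cancels within each round.

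## 2 Problem Setting and Preliminaries

In round $t\in[T]$, the learner sees a context $x_t\in\mathcal X$, which may depend on the past. It forms a prediction $\hat y_t\in[0,1]$ and draws an action $a_t\in\{0,1\}$, accepting ($a_t=1$) with probability $p_t$. It observes the label $y_t\in\{0,1\}$ only if it accepts.

Let $\mathbb E_t$ denote expectation given all earlier rounds, $x_t$ and $\hat y_t$. As in [AT], $a_t$ and $y_t$ are independent under this conditioning. The learner has a class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$.

**Assumption 1 (Realizability).** *For some $f^\star\in\mathcal F$, we have $y_t^\star:=\mathbb E_t[y_t]=f^\star(x_t)$ in every round.*

Rejecting and accepting cost, respectively,
$$\psi_0(y)=\ell_{01}y,\qquad \psi_1(y)=\ell_{10}+(\ell_{11}-\ell_{10})y,$$
where $\ell_{01},\ell_{10},\ell_{11}\in[0,1]$, $\ell_{01}>\ell_{11}$ and $\ell_{10}>0$. With $a_t^\star\in\arg\min_a\psi_a(y_t^\star)$, the realized regret is
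$$R(T)=\sum_{t=1}^T r_t,\qquad r_t=\psi_{a_t}(y_t)-\psi_{a_t^\star}(y_t).$$

Put $C=\ell_{01}-\ell_{11}+\ell_{10}\in(0,2]$ and $\alpha=\ell_{10}/C\in(0,1)$. Then $\psi_0(y)-\psi_1(y)=C(y-\alpha)$, so
$$r_t=C(a_t^\star-a_t)(y_t-\alpha).\tag{1}$$
In particular, $(2a_t^\star-1)r_t\in\{-C\alpha,\,0,\,C(1-\alpha)\}$. Given $a_t^\star$, the regret $r_t$ therefore lies in an interval of length $C$.

We use Hoeffding's lemma [Hoeffding, 1963]: if $X$ lies in an interval of length $C$, then $\mathbb E e^{uX}\le\exp(u\,\mathbb EX+u^2C^2/8)$ for every real $u$.

## 3 Related work

Inverse gap weighting is due to Abe and Long [1999]. Foster and Rakhlin [2020] combined it with a regression oracle to obtain SquareCB. Zhang et al. [2023] extended the reduction to feedback graphs, including apple tasting, with a square-loss oracle and bounds in expectation. Completing a square in the prediction error is standard in this line of work. Up to constants, our Lemma 1 also follows from Lemma 3 of Foster and Rakhlin after subtracting $\psi_0$ from both losses, a familiar normalization (see, e.g., Cesa-Bianchi et al. [2026, Appendix A]). Our direct proof makes that lemma unnecessary.

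Taking the square root of a likelihood ratio is a classical device; see Zhang [2006]. Foster et al. [2021] use it to convert log-loss regret into Hellinger error (see also Foster and Rakhlin [2023]). Our Lemma 2 is the one-round Bernoulli calculation behind that conversion and is not new. Exponentials that combine reward and estimation terms appear, for other algorithms, in Zhang [2022] and Foster et al. [2022].

The closest later work is Balagopalan et al. [2026], who treat general contextual partial monitoring and use inverse gap weighting for locally observable games. Their regret theorem bounds the sum of conditional expected regrets through a coverage objective, assuming a high-probability bound on the oracle's Hellinger error. Their framework is much broader than ours. Our contribution is the short route to the theorem of [AT]: the case-free proof of Lemma 1 and its round-by-round cancellation against Lemma 2.

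## 4 SquareCB-based algorithm: LogCB-AT

The predictions come from an online oracle that is trained on the accepted rounds. Write $\ell_{\log}(z,y)=-y\log z-(1-y)\log(1-z)$.

**Assumption 2 (Log-loss oracle).** *There is a number $B=\mathrm{Reg}_{\mathrm{KL}}(T)$ such that, on every sequence of contexts, actions and labels,*
$$\sum_{t:\,a_t=1}\ell_{\log}(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t:\,a_t=1}\ell_{\log}(f(x_t),y_t)\le B.$$

We state the algorithm with exploration parameter $\mu=2$, the value for which [AT] analyzes it.

> **Algorithm 1: LogCB-AT [AT].** Input: $\gamma>0$ and the oracle. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and the oracle's prediction $\hat y_t$.
> 2. Call Accept greedy if $\hat y_t>\alpha$ and Reject greedy if $\hat y_t<\alpha$. Break ties arbitrarily.
> 3. Play the non-greedy action with probability $m_t=1/(2+\gamma C|\hat y_t-\alpha|)$, and the greedy action otherwise.
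> 4. If $a_t=1$, give $(x_t,y_t)$ to the oracle.

The analysis rests on two one-round bounds in terms of the error $\varepsilon_t=y_t^\star-\hat y_t$. Appendix A contains the complete proofs.

**Regret in one round.** The error raises the expected regret by at most a multiple of $p_t\varepsilon_t^2$.

**Lemma 1.** $\displaystyle \mathbb E_t[r_t]\le\frac1\gamma+\frac{\gamma C^2}{4}\,p_t\varepsilon_t^2.$

**Likelihood in one round.** The same quantity is charged to the oracle. Define the likelihood ratio of the observed feedback by
$$L_t=\begin{cases}\hat y_t/y_t^\star&\text{if }a_t=1,\ y_t=1,\\ (1-\hat y_t)/(1-y_t^\star)&\text{if }a_t=1,\ y_t=0,\\ 1&\text{if }a_t=0.\end{cases}$$
The denominator that occurs is almost surely positive. Since $f^\star\in\mathcal F$, Assumption 2 gives
$$\prod_{t=1}^T L_t\ge e^{-B}.\tag{2}$$

**Lemma 2.** $\displaystyle \mathbb E_t\big[\sqrt{L_t}\,\big]\le\exp\big(-p_t\varepsilon_t^2/2\big).$

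Balancing the two lemmas gives the main result.

**Theorem 1 (LogCB-AT regret bound; Theorem 3 of [AT]).** *Under Assumptions 1 and 2, for every $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(T)\le\frac{5T}{4\gamma}+\frac{\gamma C^2}{4}\Big(B+4\log\frac1\delta\Big).\tag{3}$$
*In particular, the choice $\gamma=C^{-1}\sqrt{5T/(B+4\log(1/\delta))}$ gives*
$$R(T)\le\frac C2\sqrt{5T\Big(\mathrm{Reg}_{\mathrm{KL}}(T)+4\log\frac1\delta\Big)}.$$

**Remark.** The explicit bound behind the $O(\cdot)$ in [AT] is
$$\frac{5T}{\gamma}+\gamma\Big[(2\Lambda_1+8C^2)B+(\Lambda_1+4C^2)\log\frac2\delta\Big]$$
plus two positive square-root terms, where $\Lambda_1=(\ell_{10}-\ell_{11})^2+\ell_{01}^2$. For every $\gamma$, the right side of (3) is at most a quarter of this. Theorem 1 therefore also covers the learning rate chosen in [AT].

**Comparison with earlier proofs.** The proof in [AT] argues separately on three classes of rounds. It imports the SquareCB lemma and a lower bound on the KL divergence, transfers errors between actions through probability ratios, and applies both Freedman's and Azuma's inequalities.

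One could instead start from the regret theorem of Balagopalan et al. [2026]. Besides proving that theorem, one would have to bound its coverage objective for Algorithm 1, convert Assumption 2 into a high-probability Hellinger bound, concentrate the realized regret, and take a union bound. Appendix A needs no partition, coverage objective, cumulative estimation bound or union bound.

Our argument also avoids a gap in Lemma 2 of [AT], whose proof asserts $\sum_t a_t\varepsilon_t^2\le4B$ on every sample path. This can fail. Take the constant functions $\mathcal F=\{1/4,3/4\}$ with $f^\star=1/4$, and let the oracle be the uniform Bayes mixture, so that $B=\log2$. With positive probability, every action and every label equals 1. On that path $\hat y_t\ge1/2$ throughout, and the sum is at least $T/16$. We use Assumption 2 only through (2).

## 5 Conclusion

The guarantee for LogCB-AT comes from one cancellation: the quantity $p_t\varepsilon_t^2$ that can raise the learner's regret also lowers the oracle's likelihood. Appendix B shows that the same calculation proves the square-loss theorem of [AT].

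# Appendix

## A LogCB-AT Regret Analysis

In the proofs of the two lemmas, we fix a round and drop the subscript $t$ from its variables.

### A.1 Proof of Lemma 1

The non-greedy probability is $m=\min(p,1-p)>0$. By its definition, $\gamma Cm|\hat y-\alpha|=1-2m=|2p-1|$. The greedy action is the likelier one, so $\hat y-\alpha$ and $2p-1$ have the same sign. Hence
$$\gamma Cm(\hat y-\alpha)=2p-1.$$

Put $s=a^\star-p$. Since $(a^\star)^2=a^\star$, we have $s(2p-1)=p(1-p)-s^2$. By (1) and conditional independence, $\mathbb E_t[r]=Cs(\hat y-\alpha)+Cs\varepsilon$. Therefore
$$\gamma m\,\mathbb E_t[r]=p(1-p)-s^2+s\,\gamma Cm\varepsilon\le m+\frac{(\gamma Cm\varepsilon)^2}{4},$$
using $p(1-p)\le m$ and $sv-s^2\le v^2/4$. Divide by $\gamma m$ and use $m\le p$. ∎

### A.2 Proof of Lemma 2

The vectors $(\sqrt{y^\star},\sqrt{1-\hat y})$ and $(\sqrt{\hat y},\sqrt{1-y^\star})$ have squared norms $1+\varepsilon$ and $1-\varepsilon$. By Cauchy–Schwarz,
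$$\begin{aligned}\mathbb E_t\big[\sqrt L\,\big]&=1-p+p\Big(\sqrt{y^\star\hat y}+\sqrt{(1-\hat y)(1-y^\star)}\Big)\\&\le1-p+p\sqrt{1-\varepsilon^2}\;\le\;1-\frac{p\varepsilon^2}{2}\;\le\; e^{-p\varepsilon^2/2}.\qquad∎\end{aligned}$$

### A.3 Proof of Theorem 1

Let $\lambda=1/(\gamma C^2)$ and $W_t=e^{\lambda r_t}L_t^{1/4}$. Hoeffding's lemma, Lemma 1 and the relation $\lambda C^2=1/\gamma$ give
$$\mathbb E_t\big[e^{2\lambda r_t}\big]\le\exp\Big(2\lambda\,\mathbb E_t[r_t]+\frac{\lambda^2C^2}{2}\Big)\le\exp\Big(\frac{5\lambda}{2\gamma}+\frac{p_t\varepsilon_t^2}{2}\Big).$$
By Cauchy–Schwarz and Lemma 2, the error term cancels:
$$\mathbb E_t[W_t]\le\Big(\mathbb E_t\big[e^{2\lambda r_t}\big]\;\mathbb E_t\big[\sqrt{L_t}\,\big]\Big)^{1/2}\le\exp\Big(\frac{5\lambda}{4\gamma}\Big).$$
Now (2) and the tower rule yield
$$\mathbb E\big[e^{\lambda R(T)}\big]\le e^{B/4}\;\mathbb E\Big[\prod_{t=1}^TW_t\Big]\le\exp\Big(\frac B4+\frac{5\lambda T}{4\gamma}\Big).$$
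By Markov's inequality, with probability at least $1-\delta$,
$$\lambda R(T)\le\frac{5\lambda T}{4\gamma}+\frac B4+\log\frac1\delta.$$
Dividing by $\lambda$ gives (3). The stated choice of $\gamma$ makes its two terms equal, which gives the second bound. ∎

## B SquareCB-AT Regret Analysis

SquareCB-AT uses the same sampling rule, with an oracle that satisfies $\sum_t a_t\varepsilon_t^2\le\mathrm{Reg}_{\mathrm{Sq}}(T)$ on every sequence (Assumption 3 of [AT]).

**Theorem 2 (SquareCB-AT regret bound; Theorem 4 of [AT]).** *Under this condition and Assumption 1, the conclusions of Theorem 1 hold with $2\,\mathrm{Reg}_{\mathrm{Sq}}(T)$ in place of $B=\mathrm{Reg}_{\mathrm{KL}}(T)$.*

*Proof.* Redefine $L_t=\exp(-2a_t\varepsilon_t^2)$, so that (2) holds with the new value of $B$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E_t\big[\sqrt{L_t}\,\big]=1-p_t+p_te^{-\varepsilon_t^2}\le1-p_t\varepsilon_t^2/2.$$
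Thus Lemma 2 holds as well, and Sections A.1 and A.3 apply unchanged. ∎

## References

[AT] Anonymous. Efficient algorithms for contextual apple tasting with log-loss. Manuscript submitted to NeurIPS, 2026. A version appeared at an ICML 2026 workshop; our numbering follows the manuscript.

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

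D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

M. Zhang, Y. Zhang, O. Vrousgou, H. Luo, and P. Mineiro. Practical contextual bandits with feedback graphs. *NeurIPS*, 2023.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2):834–857, 2022.
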